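\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{defi}{Definition}
\newtheorem*{con}{Convention}

\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\zn}{\mathbb{Z}^n}
\newcommand{\Sn}[1]{\mathrm{S}_{#1}}
\newcommand{\An}[1]{\mathrm{A}_{#1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Set-Transitive Symmetries in Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Herr and B\"odi showed that an integer program in $n$ variables with a $(\lfloor n/2\rfloor+1)$-transitive symmetry group is solved by testing at most $n$ explicit points. We derive their main theorem from a single inequality. The proof only asks the group to be transitive on the subsets of each size, and this condition is best possible.
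\end{abstract}
\maketitle

\section{Introduction}

This paper gives a short proof of the main theorem of Herr and B\"odi~\cite{HB}. They divide $\zn$ into layers of constant coordinate sum, and call the most central integer points of a layer its neighbors. For a $(\lfloor n/2\rfloor+1)$-transitive symmetry group, they show that one feasible integer point in a layer forces all its neighbors to be feasible.

We know of two earlier proofs. The original one, which reappears in the work of B\"odi, Herr and Joswig~\cite{BHJ}, is a descent on the distance to the center, with two cases governed by the parities of the coordinates. The second belongs to the theory of core points that grew out of this result, see~\cite{HRS13,HRS15}. In \cite[Proposition~19]{HRS15}, Herr, Rehn and Sch\"urmann project the convex hull of an orbit onto the fixed space of a set stabilizer. They show that the image is a segment inside the hull, and place a neighbor on it by two estimates for sums of sorted coordinates. For the full symmetric group, the statement also follows from classical majorization theory, compare Rado~\cite{Rado}.

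Here we check the constraints directly, one at a time. This needs no descent, no stabilizers and no projection, and it treats all neighbors at once. The device of subtracting a threshold so that all terms of a sum get the same sign is old: it proves the Neyman--Pearson lemma~\cite{NP} and underlies the sign change criteria of Karlin and Novikoff~\cite{KN}. Our contribution is the observation that, for an integer point, the group has to put only \emph{one set} of coordinates into position for this device to apply. None of the cited results is used in our proofs.

\section{Preliminaries}

For $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $c\in\rn\setminus\{0\}$, consider the linear program (LP)
\[\max\ c^tx\quad\text{s.t.}\quad x\in X:=\{y\in\rn\mid Ay\leq b\}\enspace.\]
Sign constraints, if present, are counted among the rows of $Ay\leq b$. The corresponding integer program (IP) also demands $x\in\zn$. Points of $X$ are \emph{feasible}, and a \emph{solution} of either program is a point at which its maximum is attained. We write $\one=(1,\dots,1)^t$.

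\section{Symmetries}

A permutation $g\in\Sn{n}$ sends $x\in\rn$ to the point $x^g$ that has the entry $x_i$ in position~$i^g$.

\begin{defi}
A group $G\leq\Sn{n}$ is a \emph{symmetry group} of the LP if $X^g=X$ and $c^g=c$ for all $g\in G$. It is \emph{set-transitive} if for any two sets $I,J\subseteq\{1,\dots,n\}$ of equal size there is a $g\in G$ with $I^g=J$.
\end{defi}

The symmetries in~\cite{HB} fix $c$ and permute the constraints, so they are covered by this definition. The groups in the main results of~\cite{HB} are covered as well.

\begin{rem}\label{groups}
Every $\lfloor n/2\rfloor$-transitive group is set-transitive, because passing to complements lets us assume $|I|\leq\lfloor n/2\rfloor$. Since $\An{n}$ is $(n-2)$-transitive, this includes $\An{n}$ and $\Sn{n}$ for $n\geq3$. A subgroup of $\Sn{n}$ isomorphic to one of these two has index at most~$2$ and is therefore equal to it.
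\end{rem}

\section{Layers and Neighbors}

If a symmetry group is transitive, then $c=\gamma\one$ with $\gamma\neq0$.

\begin{con}
From now on $c=\one$. This is achieved by scaling $c$ and, if $\gamma<0$, substituting $-x$ for $x$.
\end{con}

We take over the following terms from~\cite{HB}.

\begin{defi}
For $k\in\mathbb{Z}$, the \emph{$k$-th layer} is $H_k=\{y\in\rn\mid\one^ty=k\}$, and its \emph{center} is $\frac kn\one$. The integer points of $H_k$ nearest to the center are its \emph{neighbors}.
\end{defi}

Their explicit form is stated in \cite[Remark~14]{HB}. We include a proof.

\begin{lem}\label{neighbors}
Let $k=dn+r$ with integers $d$ and $0\leq r<n$. The neighbors in $H_k$ are the points with $r$ coordinates $d+1$ and $n-r$ coordinates $d$.
\end{lem}

\begin{proof}
On $H_k$, both $\|y-\frac kn\one\|^2$ and $\sum_i(y_i-d)(y_i-d-1)$ differ from $\|y\|^2$ by a constant. On the integer points of $H_k$ the sum is non-negative, and it vanishes exactly at the points described.
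\end{proof}

\section{Set-Transitive Actions}

Two questions have to be answered: which layers must be searched, and how to search one of them.

\subsection*{\textbf{Bounding the Search}}

For the first question we keep the convexity argument of \cite{HB,BHJ}.

\begin{lem}\label{range}
Let $a\one$ be a solution of an LP with a transitive symmetry group~$G$. If there is a feasible integer point, then the IP has a solution in a layer $H_k$ with $n\lfloor a\rfloor\leq k\leq\lfloor na\rfloor$.
\end{lem}

\begin{proof}
Feasible points have coordinate sum at most $na$, so the IP has a solution $x$, in a layer $H_k$ with $k\leq\lfloor na\rfloor$. The average of the points $x^g$, $g\in G$, is feasible, and it equals $\frac kn\one$ by transitivity. If $k<n\lfloor a\rfloor$, then $\lfloor a\rfloor\one$ lies between $\frac kn\one$ and $a\one$. It would be a feasible integer point better than $x$.
\end{proof}

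\subsection*{\textbf{Passing to Neighbors}}

The second question is settled by the main theorem.

\begin{theo}\label{main}
Let $G$ be a set-transitive symmetry group of an LP. If a layer contains a feasible integer point, then all its neighbors are feasible.
\end{theo}

\begin{proof}
Let $x\in H_k$ be a feasible integer point and $z\in H_k$ a neighbor, so that $z\in\{d,d+1\}^n$ with $d=\lfloor k/n\rfloor$. Fix a constraint $w^ty\leq\beta$ of the LP, and put
\[I=\{i\mid x_i\geq d+1\}\enspace.\]
Replacing $x$ by $x^g$ keeps it a feasible integer point of $H_k$ and replaces $I$ by $I^g$. By set-transitivity, we may thus assume that $I$ consists of the positions of the $|I|$ largest entries of $w$, with ties broken arbitrarily. For a suitable $\theta\in\mathbb{R}$ we then have
\begin{alignat*}{3}
w_i&\geq\theta&\quad\text{and}\quad x_i&\geq d+1\geq z_i&\qquad&\text{for }i\in I,\\
w_i&\leq\theta&\quad\text{and}\quad x_i&\leq d\leq z_i&\qquad&\text{for }i\notin I.
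\end{alignat*}
Since $x$ and $z$ have the same coordinate sum,
\[w^tx-w^tz=\sum_{i=1}^n(w_i-\theta)(x_i-z_i)\geq0\enspace.\]
Hence $w^tz\leq w^tx\leq\beta$. The constraint was arbitrary, so $z$ is feasible.
\end{proof}

By Remark~\ref{groups}, Theorem~\ref{main} contains Theorem~17 and Corollaries~18 and~20 of~\cite{HB}, which we collect in one statement. For the closer point, any neighbor will do.

\begin{cor}
Let an LP in $n\geq2$ variables have a $(\lfloor n/2\rfloor+1)$-transitive symmetry group. For every feasible integer point that is not a neighbor, its layer contains a feasible integer point closer to the center. Moreover, if $z$ is any neighbor in $H_k$, then $H_k$ contains a feasible integer point if and only if $z$ is feasible.\qed
\end{cor}

The next remark is not needed for the algorithm. It shows that Theorem~\ref{main} holds for no further group.

\begin{rem}\label{sharp}
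Suppose that two sets $I$ and $J$ of the same size $r$ lie in different orbits of $G\leq\Sn{n}$. Then $0<r<n$, and $G$ permutes the constraints
\[y\geq0,\qquad\one^ty\leq r,\qquad\sum_{i\in J^g}y_i\leq r-1\quad(g\in G)\enspace.\]
The characteristic vectors of $I$ and $J$ are both neighbors in $H_r$. The first is feasible and the second is not.
\end{rem}

\subsection*{\textbf{The Linear Algorithm}}

Combining the two answers gives the final result of Herr and B\"odi, \cite[Corollary~21]{HB}, which is stated there for $\An{n}$ and $\Sn{n}$ with $n\geq5$.

\begin{cor}\label{algorithm}
Let $a\one$ be a solution of an LP with a set-transitive symmetry group, for instance one isomorphic to $\An{n}$ or $\Sn{n}$ with $n\geq3$. Test one neighbor in $H_k$ for
\[k=\lfloor na\rfloor,\ \lfloor na\rfloor-1,\ \dots,\ n\lfloor a\rfloor\]
in this order. The first feasible one solves the IP, and if none is feasible, the IP is infeasible. At most $n$ tests are made.
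\end{cor}

\begin{proof}
If the IP is infeasible, every test fails. Otherwise, the highest layer with a feasible integer point is on the list by Lemma~\ref{range}. The tests above this layer fail, and the test in it succeeds by Theorem~\ref{main}. The list has at most $n$ members because $na<n\lfloor a\rfloor+n$.
\end{proof}

\begin{rem}
Whenever the LP has a solution, averaging its orbit gives one of the form $a\one$. With $s=A\one$, we then have $a=\min\{b_j/s_j\mid s_j>0\}$. Choose the neighbors $\lfloor a\rfloor\one+e_1+\dots+e_r$ for the tests, where the $e_i$ are the unit vectors. From one test to the next, the left-hand side of the system changes by a single column of $A$. The whole algorithm therefore takes $O(mn)$ arithmetic operations, comparisons and roundings.
\end{rem}

\section{Conclusion}

In the proof of Theorem~\ref{main}, integrality and symmetry are each used once. Integrality says that no coordinate of $x$ lies strictly between $d$ and $d+1$, and symmetry moves the coordinates above this gap to the largest coefficients of a given constraint. The order of the coordinates on either side of the gap is irrelevant, which is why the alternating group is no harder to treat than the symmetric group.

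By Remark~\ref{sharp}, the proof finds the exact hypothesis under which an arbitrary neighbor decides every layer. The additional groups are few: Beaumont and Peterson~\cite{BP} showed that set-transitive groups not containing $\An{n}$ occur only for $n=5,6,9$. For groups of lower transitivity, \cite[Proposition~19]{HRS15} still gives information on particular layers, which our argument does not replace.

\end{document}
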